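\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\PP}{\mathcal P(\mathbb S^{d-1})}
\newcommand{\E}{\mathsf E}
\newcommand{\D}{\mathsf D}
\newcommand{\proj}{\mathsf P}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\re}{Re}

\title{Perceptrons and the long-time limit of mean-field attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

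\begin{document}
\maketitle

\begin{abstract}
In the mean-field model of a Transformer, unnormalized self-attention and a perceptron move a probability measure on the sphere along a Wasserstein gradient flow. We ask whether this measure has a limit as the depth grows. For a GeLU perceptron with neurons in general position, we prove that every solution converges to a single finitely supported equilibrium. This holds in every dimension, at every temperature, for attractive and repulsive attention, and for every initial measure. In the repulsive case every density converges to a strictly stable configuration. The proof replaces the \L{}ojasiewicz inequality by a transcendence property of the Gaussian distribution function. Convergence fails on open sets of weights if GeLU is replaced by ReLU, or if the attention term is normalized by a softmax.
\end{abstract}

\section{Introduction}

A Transformer \cite{Vaswani} alternates two blocks: self-attention, which couples the tokens, and a perceptron, which acts on each token separately. If depth is read as time and normalization as a constraint to the unit sphere, the distribution of the tokens solves a nonlocal continuity equation \cite{Sander,GLPR}. For symmetric weights and unnormalized attention, this equation is a Wasserstein gradient flow. The first question about its long-time behavior is whether solutions have a limit.

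For finitely many tokens and an analytic energy, \L{}ojasiewicz's theorem says that they do. This is the first step in the clustering theorems of \cite{GLPR,CRMB}. The argument does not pass to general measures. Chen, Lin, Polyanskiy and Rigollet \cite{CLPR} show that the \L{}ojasiewicz inequality fails for the attention energy in Wasserstein space, and point out that convergence to a single equilibrium is therefore unclear. They prove convergence to a point mass for data in a small cap, and for $L^2$ densities with nonzero mean when the inverse temperature $\beta$ is small; see \cite{FL} for $\beta=0$. For repulsive attention, Lin and Rigollet \cite{LR} prove that densities in $L^p$, $p>1$, converge to the uniform measure. These results have no perceptron, and their possible limits are known explicitly in advance.

\'Alvarez-L\'opez, Geshkovski and Ruiz-Balet \cite{AGR} added the perceptron and found that it localizes equilibria. On the circle they prove finite support for all equilibria with a non-analytic ReLU potential, and for strictly stable equilibria with an analytic activation. In higher dimensions they prove singularity under the same hypotheses, and atomicity for a dense set of weights that depends on the measure. Their simulations show uniform data collapsing onto finitely many points, but they leave the existence of a limit open.

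Even a complete atomicity theorem would not settle this question. The masses of the atoms are free parameters, so equilibria come in continuous families, and a solution could drift along such a family forever. We show that endless drift occurs for ReLU and is impossible for GeLU.

\subsection*{Contributions}

\begin{itemize}
\item For GeLU neurons in general position, every solution converges to one finitely supported equilibrium, and every token converges (\textbf{Theorem \ref{thm:main}}). There is no smallness or regularity assumption, and several heads are allowed.
\item The main new ingredient is a rigidity theorem: for any number of tokens with any prescribed masses, there are finitely many equilibria (\textbf{Theorem \ref{thm:rigid}}).
\item In the repulsive regime, every density converges to a strictly stable equilibrium. For large $\beta$ it has at least $c_d\beta^{d-1}$ atoms (\textbf{Theorem \ref{thm:stable}}).
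\item Convergence fails on open sets of weights for ReLU (\textbf{Theorem \ref{thm:relu}}) and for softmax-normalized attention (\textbf{Proposition \ref{prop:softmax}}).
\end{itemize}

The rigidity proof follows Ax's method of differential forms \cite{Ax}; a general theory of such inequalities is developed in \cite{BCFN}. Wang \cite{Wang} used Ax's theorem to exclude curves of critical points of finite Gaussian mixtures; see also \cite{AR,Okuno}. Here all the particles move together, and the Gaussian distribution function has to be treated jointly with the exponentials.

\section{Setup}

Throughout, $d\ge2$. We write $\sigma_d$ for the uniform probability measure on $\Sp$, $\nabla$ and $\Delta$ for the spherical gradient and Laplacian, $B(x,r)$ for geodesic balls, and $\proj_x=I_d-xx^\top$. The space $\PP$ is compact for the distance $W_2$, which metrizes weak convergence.

\subsection{The model}

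The attention kernel and the perceptron potential are
\[
K(x,y)=\sum_{h}c_h\,e^{x^\top B_hy},\qquad
v(x)=\sum_{j=1}^m\omega_j\,\varphi(a_j\cdot x+b_j),\qquad \varphi'=\sigma .
\]
The first sum runs over finitely many heads, with $c_h\in\R$ and $B_h$ real symmetric. In the second, $a_j\in\R^d$ and $b_j,\omega_j\in\R$. The activation is either ReLU, $\sigma(s)=s_+$, or GeLU,
\[
\sigma(s)=s\,\Phi(s),\qquad \Phi(s)=\frac1{\sqrt{2\pi}}\int_{-\infty}^se^{-u^2/2}\,\dd u .
\]
The energy and its first variation are
\[
\E[\mu]=\frac12\iint K\,\dd\mu\,\dd\mu+\int v\,\dd\mu,\qquad
H_\mu(x)=\int K(x,y)\,\dd\mu(y)+v(x).
\]
We study
\begin{equation}\label{eq:flow}
\partial_t\mu+\operatorname{div}(\mu V_\mu)=0,\qquad V_\mu=\pm\nabla H_\mu ,
\end{equation}
where $+$ is \emph{ascent} and $-$ is \emph{descent}. The model of \cite{AGR} has $m=d$, no biases, and the kernel $K_\beta(x,y)=\beta^{-1}e^{\beta x\cdot y}$ with $\beta>0$. For this kernel, ascent is attractive and descent is repulsive.

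The field $V_\mu(x)$ is Lipschitz in $(x,\mu)$. Hence \eqref{eq:flow} has a unique global solution, which depends continuously on $\mu(0)$ on bounded time intervals. It is given by $\mu(t)=(X_t)_\#\mu(0)$, where $X_t$ is the flow of $V_{\mu(t)}$. Put $\D[\mu]=\int|V_\mu|^2\dd\mu$. Since $\frac{\dd}{\dd t}\E[\mu(t)]=\pm\D[\mu(t)]$ and $\E$ is bounded,
\begin{equation}\label{eq:diss}
\int_0^\infty\D[\mu(t)]\,\dd t<\infty .
\end{equation}

\subsection{Critical points}

A measure $\mu$ is a \emph{critical point}, or equilibrium, if $V_\mu=0$ on $\supp\mu$. The integrand in \eqref{eq:diss} is uniformly continuous in $t$, so it tends to zero. Thus every limit point of a solution is critical.

For GeLU, the second variation along a tangent field $\xi$ is
\begin{equation}\label{eq:hess}
\Hess_\mu\E(\xi,\xi)=\int\nabla^2H_\mu(\xi,\xi)\,\dd\mu
+\iint\partial_{\xi(x)}\partial_{\xi(y)}K(x,y)\,\dd\mu(x)\,\dd\mu(y).
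\end{equation}
Following \cite{AGR}, a critical point is \emph{strictly second-order positive-definite} (strictly SOPD) if this form is at least $\kappa\|\xi\|^2_{L^2(\mu)}$ for some $\kappa>0$. We use the notion only for finitely supported $\mu$, where $\xi$ is an arbitrary choice of one tangent vector per atom.

\subsection{General position}

The neurons are \emph{in general position} if $m\ge d-1$, every $\omega_j$ is nonzero, and any $\min(m,d)$ of the vectors $a_j$ are linearly independent. For each $m\ge d-1$ this is an open condition of full measure. It involves neither the attention weights nor the biases. For $m=d$ it says that the $a_j$ form a basis and that no $\omega_j$ vanishes.

\section{Results}

\subsection{Convergence of all solutions}

\begin{theorem}\label{thm:main}
Let $\sigma$ be GeLU, with neurons in general position. There is $N<\infty$, depending only on $K$ and $v$, such that the following holds for both signs in \eqref{eq:flow} and every $\mu(0)\in\PP$.

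\textbf{(i)} As $t\to\infty$, $\mu(t)$ converges in $W_2$ to a critical point $\mu_\infty$ supported on at most $N$ points.

\textbf{(ii)} The limit $X_\infty(x)=\lim_{t\to\infty}X_t(x)$ exists for every $x\in\Sp$, and $\mu_\infty=(X_\infty)_\#\mu(0)$.
\end{theorem}

The perceptron may be arbitrarily weak. The theorem rests on the following statement, which needs no gradient structure.

\begin{theorem}\label{thm:rigid}
Let $\sigma$ be GeLU, with neurons in general position, and let $n\ge1$. Let $A_1,\dots,A_n:(\Sp)^n\to\R^d$ have entries that are rational functions, with nonvanishing denominators, of the coordinates and of finitely many exponentials of polynomials in the coordinates. Then the system
\begin{equation}\label{eq:system}
\proj_{x_i}\Big(A_i(x_1,\dots,x_n)+\sum_{j=1}^m\omega_j\,\sigma(a_j\cdot x_i+b_j)\,a_j\Big)=0,\qquad 1\le i\le n,
\end{equation}
has finitely many solutions in $(\Sp)^n$. In particular, for all masses $p_1,\dots,p_n>0$ of sum one, finitely many configurations make $\sum_ip_i\delta_{x_i}$ a critical point.
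\end{theorem}

We need this for all masses, including those with degenerate equilibria, because the flow selects the masses of its limit points.

\subsection{Stability of the limit}

\begin{theorem}\label{thm:stable}
In Theorem \ref{thm:main}, suppose that $\mu(0)$ is absolutely continuous.

\textbf{(i)} At each atom of $\mu_\infty$, the form $\nabla^2H_{\mu_\infty}$ is nonpositive for ascent and nonnegative for descent.

\textbf{(ii)} For descent with $K=K_\beta$, the limit $\mu_\infty$ is strictly SOPD.

\textbf{(iii)} For descent with $K=K_\beta$ and $\beta\ge\beta_0(d,v)$,
\[
\mu_\infty(B(x,r))\le C_d\,r^{d-1}\qquad\text{for all }x\in\Sp\text{ and }r\ge1/\beta .
\]
In particular, $\mu_\infty$ has at least $\beta^{d-1}/C_d$ atoms.
\end{theorem}

Thus strict stability, which is a hypothesis in \cite[Theorem 3.2]{AGR}, holds for every limit that descent reaches from a density. By (iii), a cluster of diameter $\beta^{-1/2}$ in such a limit has mass $O(\beta^{-(d-1)/2})$. The corresponding bound in \cite[Theorem 3.5]{AGR}, for general stable equilibria on the circle, is of constant order.

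For generic initial measures, stability holds in both regimes, and the limits of long context and large depth commute.

\begin{corollary}\label{cor:generic}
In Theorem \ref{thm:main}, fix the sign. There is a residual set of $\mu(0)\in(\PP,W_2)$ for which

\textbf{(i)} $\sup_{t\ge0}W_2(\mu^n(t),\mu(t))\to0$ for all solutions $\mu^n$ with $\mu^n(0)\to\mu(0)$;

\textbf{(ii)} $\Hess_{\mu_\infty}\E$ is nonpositive for ascent and nonnegative for descent.
\end{corollary}

\subsection{Nonconvergence for ReLU perceptrons}

\begin{theorem}\label{thm:relu}
Let $d\ge2$, $\beta>0$, $K=K_\beta$, $\sigma(s)=s_+$, $m=d$ and $b_j=0$. There is a nonempty open set of weights $(a_j,\omega_j)_j$, all in general position, for which the ascent flow has an absolutely continuous solution with no limit as $t\to\infty$.
\end{theorem}

The analogue of Theorem \ref{thm:rigid} fails here, since a point mass is critical wherever all neurons are inactive. We show that smaller and smaller packets of mass, arriving later and later, can keep such a cluster moving.

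\subsection{Discussion}

\emph{(i) The dynamical argument.} The proof of Theorem \ref{thm:main} uses two properties of the model: a bound on the number of zeros of $V_\mu$, and finiteness of equilibria with prescribed masses. It applies to any smooth kernel and potential on a closed manifold with these properties.

\emph{(ii) What remains open.} We obtain no rate of convergence. Theorem \ref{thm:main} does not cover pure attention, where $v=0$. For ReLU, we do not decide convergence for descent or for bounded initial densities. Softmax normalization is treated in Section \ref{sec:softmax}.

\section{Proofs}

\subsection{Preliminaries}

We extend $x\cdot y$ bilinearly to $\C^d$. For each set $J$ of neurons there are \emph{real} vectors $a_j^J$, given by a pseudoinverse, such that
\begin{equation}\label{eq:dual}
z=\sum_{j\in J}(a_j\cdot z)\,a_j^J\qquad\text{for all }z\in S_J:=\operatorname{span}_\C\{a_j:j\in J\}.
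\end{equation}
In general position, either $S_J=\C^d$ or the vectors $a_j$, $j\in J$, are independent.

Let $\mathcal M$ be the field of meromorphic germs at a point of $\C$. Transcendence degrees are taken over $\C$. The first lemma is an Ax--Schanuel inequality for $\exp$ and $\Phi$.

\begin{lemma}\label{lem:ax}
Let $q_1,\dots,q_r,t_1,\dots,t_k$ be nonconstant holomorphic germs, with $r\ge1$. Suppose that the $q_a$ are $\mathbb Q$-linearly independent modulo constants, that the $t_\alpha^2$ are pairwise distinct, and that each $t_\alpha^2/2$ is an integer combination of the $q_a$ plus a constant. Then
\[
\trdeg\C\big(q_a,\ e^{q_a},\ t_\alpha,\ \Phi(t_\alpha)\ :\ a\le r,\ \alpha\le k\big)\ge r+k+1 .
\]
\end{lemma}

\begin{proof}
Call this field $\mathcal F$. We work in the $\mathcal M$-vector space of K\"ahler differentials of $\mathcal M$ over $\C$, where the span of $\dd\mathcal F$ has dimension $\trdeg\mathcal F$. The derivative of germs induces a contraction and a Lie derivative,
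\[
\iota(f\,\dd g)=fg',\qquad \mathcal L(f\,\dd g)=f'\,\dd g+f\,\dd(g').
\]
Put $\Phi_\alpha=\Phi(t_\alpha)$ and $g_\alpha=(2\pi)^{-1/2}e^{-t_\alpha^2/2}\in\mathcal F$. Define
\[
\eta_a=\frac{\dd(e^{q_a})}{e^{q_a}}-\dd q_a,\qquad
\zeta_\alpha=\frac{\dd g_\alpha}{g_\alpha}+t_\alpha\,\dd t_\alpha,\qquad
\theta_\alpha=\dd\Phi_\alpha-g_\alpha\,\dd t_\alpha-\Phi_\alpha\zeta_\alpha .
\]
If $-t_\alpha^2/2=\sum_an_{\alpha a}q_a+\text{const}$, then $\zeta_\alpha=\sum_an_{\alpha a}\eta_a$. All these forms are annihilated by $\iota$ and by $\mathcal L$. For $\mathcal L\theta_\alpha$ this follows from
\[
\mathcal L(\dd\Phi_\alpha-g_\alpha\,\dd t_\alpha)=t_\alpha'\,\dd g_\alpha-g_\alpha'\,\dd t_\alpha=\Phi_\alpha'\,\zeta_\alpha .
\]
Since $\iota(\dd q_1)\neq0$, it suffices to prove that the $r+k$ forms $\eta_a,\theta_\alpha$ are independent over $\mathcal M$. For forms annihilated by $\mathcal L$, this is the same as independence over $\C$. Indeed, applying $\mathcal L$ to a shortest relation with one coefficient equal to $1$ shows that all its coefficients are constant.

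\smallskip\noindent\textbf{The forms $\eta_a$ are independent.}
We use the following fact \cite[Proposition 4]{Rosenlicht}: if $c_1,\dots,c_l\in\C$ are $\mathbb Q$-linearly independent and $\sum_ic_i\,\dd u_i/u_i+\dd w=0$, then every $u_i$ is algebraic over $\C$, hence constant. Write the coefficients of a relation among the $\eta_a$ as $\sum_i\nu_{ai}c_i$, with such $c_i$ and with integers $\nu_{ai}$. Then $u_i=\exp\sum_a\nu_{ai}q_a$ is constant for each $i$, which forces all $\nu_{ai}$ to vanish. In particular, $\zeta_\alpha\ne0$ for every $\alpha$.

\smallskip\noindent\textbf{Reduction to a single Gaussian.}
Suppose that there is a relation
\begin{equation}\label{eq:relation}
\sum_{\alpha\in S}c_\alpha\theta_\alpha=\eta,\qquad c_\alpha\in\C\setminus\{0\},\quad \eta\in\operatorname{span}_\C\{\eta_a\},
\end{equation}
with $S$ nonempty and minimal. Say $1\in S$. By minimality, the $\eta_a$ together with the $\theta_\alpha$, $\alpha\in S\setminus\{1\}$, are independent. Exterior differentiation gives $\dd\eta_a=0$ and $\dd\theta_\alpha=\zeta_\alpha\wedge\theta_\alpha$. Differentiating \eqref{eq:relation} and eliminating $\theta_1$, we get
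\[
\sum_{\alpha\in S\setminus\{1\}}c_\alpha(\zeta_\alpha-\zeta_1)\wedge\theta_\alpha+\zeta_1\wedge\eta=0 .
\]
Hence $\zeta_\alpha=\zeta_1$ for all $\alpha\in S$, and $\eta=c\,\zeta_1$ for some $c\in\C$. Write $t=t_1$. For $\alpha\in S$ it follows that $t_\alpha^2=t^2+\kappa_\alpha$ and $g_\alpha=\gamma_\alpha g_1$, with constants $\kappa_\alpha,\gamma_\alpha$. Moreover $\kappa_\alpha\ne0$ for $\alpha\ne1$.

\smallskip\noindent\textbf{Contradiction.}
Put $y=(c+\sum_{S}c_\alpha\Phi_\alpha)/g_1$. Then \eqref{eq:relation} reads
\[
\dd y=\Big(ty+\sum_{\alpha\in S}c_\alpha\gamma_\alpha\frac{t}{t_\alpha}\Big)\dd t .
\]
So $y$ is algebraic over $\C(t)$, and the bracket equals $\dd y/\dd t$. Apply the normalized trace from a finite extension containing $y$ and these $t_\alpha$ down to $\C(t)$. The trace commutes with $\dd/\dd t$. It annihilates $t/t_\alpha$ for $\alpha\ne1$, because $t^2+\kappa_\alpha$ is not a square in $\C(t)$. We obtain a rational function $f$ with
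\[
\frac{\dd f}{\dd t}=tf+c_1,\qquad c_1\ne0 .
\]
Comparing orders of poles shows that $f$ is a polynomial. Comparing degrees then gives a contradiction.
\end{proof}

We also need the zeros of $V_\mu$ to be isolated when $\mu$ is not atomic. The proof looks at the complex zero set from far away, in the spirit of logarithmic limit sets \cite{Bergman} and local maximum sets \cite{Slodkowski}. See \cite{Chirka} for the standard facts on analytic sets that we use.

\begin{lemma}\label{lem:zeros}
Let $\sigma$ be GeLU, with neurons in general position. There is $N<\infty$ such that $V_\mu$ has at most $N$ zeros on $\Sp$ for every $\mu\in\PP$.
\end{lemma}

\begin{proof}
The Euclidean gradient of $H_\mu$ extends to the entire map
\[
G_\mu(z)=A_\mu(z)+\sum_j\omega_j\sigma(a_j\cdot z+b_j)a_j,\qquad |A_\mu(z)|\le Ce^{C|z|}.
\]
We claim that the analytic set $\{z\in\C^d:z\cdot z=1,\ \proj_zG_\mu(z)=0\}$ is discrete.

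The claim implies the lemma. Indeed, $\proj_zG_\mu(z)$ is a holomorphic vector field on the complex quadric, and it depends continuously on $\mu$, locally uniformly in $z$. An isolated zero has finite multiplicity. By Rouch\'e's theorem, this multiplicity bounds the number of nearby zeros for all nearby measures. Compactness of $\Sp\times\PP$ gives $N$.

\smallskip\noindent\textbf{The limit set.}
Suppose that the analytic set has an irreducible component $Y$ of positive dimension. Choose $R_n\to\infty$ such that $Y/R_n$ converges, in the sense of Kuratowski, to a closed set $T$. Then $0\in T$, and $w\cdot w=0$ for all $w\in T$.

Say that a holomorphic function $f$ \emph{peaks} at $w_0\in T$ if $|f(w)|<|f(w_0)|$ for all $w\in T\setminus\{w_0\}$ near $w_0$. No function peaks. Otherwise, for a small closed ball $B$ about $w_0$ and large $n$, the set $(Y/R_n)\cap B$ would be nonempty, and the maximum of $|f|$ on it would not be attained on $\partial B$. This contradicts the maximum principle on analytic sets of pure positive dimension.

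Put $u_j(w)=-\frac12\re\big[(a_j\cdot w)^2\big]$ and $U=\max_ju_j$. We find a peak in each of two cases.

\smallskip\noindent\textbf{Case 1: $U\le0$ on $T$.}
The function $f(w)=\prod_j(1+(a_j\cdot w)^2)^{-1}$ satisfies $|f|\le1$ on $T$, with equality only if all $a_j\cdot w$ vanish. The $a_j$ span at least a hyperplane, so such a $w$ is a complex multiple of a real vector. Then $w\cdot w=0$ gives $w=0$. Thus $f$ peaks at $0$.

\smallskip\noindent\textbf{Case 2: $U>0$ somewhere on $T$.}
Let $J(w)=\{j:u_j(w)=U(w)\}$. Among the points of $T\cap\{U>0\}$, choose $w_0$ for which $J=J(w_0)$ has least cardinality. By continuity and minimality, $U(w)>0$ and $J(w)=J$ for all $w\in T$ near $w_0$.

We show that every such $w$ lies in $S_J$. This is clear if $S_J=\C^d$, so assume that the $a_j$, $j\in J$, are independent. Integration along $[0,s]$ gives
\[
|\sigma(s)|\le(|s|+|s|^2)\exp\big(\tfrac12(-\re s^2)_+\big).
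\]
The asymptotics of the error function \cite[\S7.12(i)]{DLMF} give, for each $\delta>0$,
\[
\sigma(s)\sim-(2\pi)^{-1/2}e^{-s^2/2}\qquad\text{as }|s|\to\infty\text{ with }\re s^2\le-\delta|s|^2 .
\]
Take $z_n\in Y$ with $z_n/R_n\to w$, and put $M_n=\max_{j\in J}|\sigma(a_j\cdot z_n+b_j)|$. Then $\log M_n\sim U(w)R_n^2$. The attention term and the neurons outside $J$ contribute $o(M_n)$ to $G_\mu(z_n)$. By independence, a subsequence of $G_\mu(z_n)/M_n$ converges to a nonzero vector of $S_J$. Each $G_\mu(z_n)$ is a multiple of $z_n$, and $w\ne0$. Hence $w\in S_J$.

Fix $j_0\in J$ and put $\psi_j(w)=(a_j\cdot w)^2-(a_{j_0}\cdot w)^2$ for $j\in J$. If $w\in S_J$ and all $\psi_j(w)$ vanish, then \eqref{eq:dual} makes $w$ a complex multiple of a real vector. Therefore the homogeneous quadratic map
\[
S_J\ni w\longmapsto\big(w\cdot w,\ (\psi_j(w))_{j\in J}\big)
\]
vanishes only at $0$. Its fibers are compact algebraic sets, hence finite. On $T$ near $w_0$, its first component is zero, and the $\psi_j$ are purely imaginary because $J(w)=J$. It follows that
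\[
f(w)=\exp\sum_{j\in J}\big(\psi_j(w)-\psi_j(w_0)\big)^2
\]
peaks at $w_0$.
\end{proof}

The last lemma contains two standard facts about asymptotically autonomous flows; compare \cite{Benaim}.

\begin{lemma}\label{lem:ode}
Let $h$ be a smooth function with finitely many critical points on a closed Riemannian manifold. Let $V_t$ be a continuous family of $C^1$ vector fields with $V_t\to\nabla h$ in $C^1$.

\textbf{(i)} Every solution of $\dot x=V_t(x)$ converges to a critical point of $h$.

\textbf{(ii)} If $\nabla^2h$ has a positive eigenvalue at a critical point $x_*$, then the initial points whose solutions converge to $x_*$ form a null set.
\end{lemma}

\begin{proof}
(i) We have $\frac{\dd}{\dd t}h(x(t))=|\nabla h(x(t))|^2+o(1)$. So each regular value is eventually crossed only upwards, and $h(x(t))$ converges. Suppose that $x(t_n)$ tends to a noncritical point along some $t_n\to\infty$. Since the speed is bounded, $h(x(t))$ then increases by a fixed amount within a fixed time after each large $t_n$, a contradiction. The limit set is thus a connected subset of a finite set.

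(ii) In normal coordinates at $x_*$, write $z=z_++z_-$ according to the positive and nonpositive eigenvalues of $\nabla^2h(x_*)$. Let $\lambda$ be the least positive eigenvalue. On a small ball $B$ and for large $t$, we have $\|DV_t-\nabla^2h(x_*)\|\le\lambda/2$. Let $T$ be large, and let $z(t)$ be the difference of two solutions that stay in $B$ for $t\ge T$. Then $Q=|z_+|^2-|z_-|^2$ satisfies
\[
\dot Q\ge2\lambda|z_+|^2-\lambda|z|^2=\lambda Q .
\]
As $Q$ is bounded, $Q(T)\le0$. The positions at time $T$ of all such solutions therefore lie on a Lipschitz graph over the $z_-$ variables, which is a null set. Pull this set back to time $0$ and take the union over large integers $T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

\begin{proof}
The solutions form a compact real-analytic set. Suppose that it is infinite. By the curve selection lemma \cite{Loj}, it contains a nonconstant analytic arc $x=(x_1,\dots,x_n)$. Regard the coordinates of this arc as elements of $\mathcal M$, and let $\C(x)$ be the field they generate.

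Let $t_1,\dots,t_k$ represent, up to sign and without repetition, the nonconstant germs among the $a_j\cdot x_i+b_j$. The $a_j$ span at least a hyperplane and $x_i\cdot x_i=1$. Hence $\C(x)$ is algebraic over $\C(t_1,\dots,t_k)$. Relabel so that $t_1,\dots,t_\tau$ is a transcendence basis of $\C(x)$; here $\tau\ge1$. Put
\[
J_{i\alpha}=\{j:a_j\cdot x_i+b_j=\pm t_\alpha\},\qquad
u_{i\alpha}=\sum_{j\in J_{i\alpha}}\omega_ja_j,\qquad
\mathbf u_\alpha=(\proj_{x_i}u_{i\alpha})_{i\le n}\in\C(x)^{nd}.
\]

\smallskip\noindent\textbf{The vectors $\mathbf u_1,\dots,\mathbf u_\tau$ are independent over $\C(x)$.}
Suppose that $\sum_{\alpha\le\tau}c_\alpha\mathbf u_\alpha=0$ is a nontrivial relation. Choose $i$ such that the disjoint union $J=\bigcup_{c_\alpha\ne0}J_{i\alpha}$ is nonempty. The vector $\sum_\alpha c_\alpha u_{i\alpha}$ is a multiple of $x_i$, and it is nonzero if the $a_j$, $j\in J$, are independent. If they are dependent, then $S_J=\C^d$. In both cases $x_i$ takes its values in $S_J$. By \eqref{eq:dual},
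\[
x_i=z_0+\sum_{\alpha\le\tau}t_\alpha z_\alpha\qquad\text{with constant vectors }z_0,\dots,z_\tau\in\R^d .
\]
Now $x_i\cdot x_i=1$ is a polynomial relation among algebraically independent elements. The coefficient $|z_\alpha|^2$ of $t_\alpha^2$ must vanish for each $\alpha\geq1$. So $x_i$ is constant, which contradicts $J\ne\varnothing$.

\smallskip\noindent\textbf{Counting transcendence degrees.}
Consider the germs $t_\alpha^2/2$ and the exponents occurring in the $A_i(x)$. Modulo constants, they generate a free abelian group of finite rank $r\ge1$. Choose $q_1,\dots,q_r\in\C(x)$ representing a basis. The field $\mathcal F_0=\C(x,e^{q_1},\dots,e^{q_r})$ contains the entries of all the $A_i(x)$, and $\trdeg\mathcal F_0\le\tau+r$.

GeLU satisfies $\sigma(-t)=\sigma(t)-t$. Hence \eqref{eq:system} implies
\[
\sum_{\alpha\le k}t_\alpha\Phi(t_\alpha)\,\mathbf u_\alpha\in\mathcal F_0^{\,nd}.
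\]
By the independence just proved, we can solve for $\Phi(t_1),\dots,\Phi(t_\tau)$ in terms of $\mathcal F_0$ and the other $k-\tau$ germs $\Phi(t_\alpha)$. Therefore
\[
\trdeg\mathcal F_0\big(\Phi(t_1),\dots,\Phi(t_k)\big)\le(\tau+r)+(k-\tau)=r+k .
\]
This contradicts Lemma \ref{lem:ax}.

The last assertion of the theorem is the case $A_i=\sum_{h,l}c_hp_l\,e^{x_i^\top B_hx_l}B_hx_l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Every limit point of $\mu(t)$ is critical. By Lemma \ref{lem:zeros}, it is supported on at most $N$ points. Choose a limit point
\[
\mu_*=\sum_{i=1}^np_i\delta_{x_i},\qquad p_i>0,
\]
with the \emph{largest} number $n$ of atoms. This choice will prevent its atoms from splitting.

By Lemma \ref{lem:zeros} and Theorem \ref{thm:rigid}, there is $r>0$ with two properties. First, the closed balls $\overline B(x_i,2r)$ are disjoint, and $V_{\mu_*}$ vanishes in them only at their centers. Second, the only configuration $(y_i)\in\prod_iB(x_i,r)$ that makes $\sum_ip_i\delta_{y_i}$ critical is $(x_i)$. Let
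\[
\mathcal A=\bigcup_i\big(\overline B(x_i,2r)\setminus B(x_i,r)\big).
\]
By continuity, there are $c,\delta>0$ such that
\begin{equation}\label{eq:annuli}
|V_\nu|\ge c\ \text{ on }\mathcal A\qquad\text{whenever }W_2(\nu,\mu_*)\le\delta .
\end{equation}
Let $\chi_i$ be smooth, equal to $1$ on $B(x_i,r)$ and supported in $B(x_i,2r)$. As long as $W_2(\mu(t),\mu_*)\le\delta$,
\begin{equation}\label{eq:flux}
\Big|\frac{\dd}{\dd t}\int\chi_i\,\dd\mu(t)\Big|
\le\|\nabla\chi_i\|_\infty\int_{\mathcal A}|V_{\mu(t)}|\,\dd\mu(t)
\le\frac{\|\nabla\chi_i\|_\infty}{c}\,\D[\mu(t)] .
\end{equation}
The right-hand side is linear in the dissipation, so it is integrable in time.

Suppose that $\mu(t)$ does not converge to $\mu_*$. After decreasing $\delta$, we find times $s_l\to\infty$ with $\mu(s_l)\to\mu_*$, and first times $t_l>s_l$ at which $W_2(\mu(t_l),\mu_*)=\delta$. Along a subsequence, $\mu(t_l)$ converges to a limit point $\nu$ with $W_2(\nu,\mu_*)=\delta$. Integrating \eqref{eq:flux} over $[s_l,t_l]$ and using \eqref{eq:diss} gives $\int\chi_i\,\dd\nu=p_i$.

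Since $\nu$ is critical, \eqref{eq:annuli} gives $\nu(\mathcal A)=0$. Hence $\nu(B(x_i,r))=p_i$ for all $i$. By the choice of $\mu_*$, the support of $\nu$ has at most $n$ points. So $\nu=\sum_ip_i\delta_{y_i}$ with $y_i\in B(x_i,r)$. The choice of $r$ now forces $\nu=\mu_*$, a contradiction. This proves (i).

It follows that $V_{\mu(t)}\to\pm\nabla H_{\mu_\infty}$ in $C^1$. By Lemmas \ref{lem:zeros} and \ref{lem:ode}(i), $X_t$ converges pointwise. Dominated convergence then gives (ii).
\end{proof}

\subsection{Proofs of Theorem \ref{thm:stable} and Corollary \ref{cor:generic}}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Write $\mu=\mu_\infty=\sum_ip_i\delta_{x_i}$, with distinct $x_i$ and $p_i>0$.

(i) By Theorem \ref{thm:main}(ii), the set $X_\infty^{-1}(x_i)$ has $\mu(0)$-measure $p_i$. It therefore has positive volume, and Lemma \ref{lem:ode}(ii) applies with $h=\pm H_\mu$.

(ii) The first term of \eqref{eq:hess} is nonnegative by (i). Expanding the exponential shows that the second equals
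\[
\sum_{l\ge1}\frac{\beta^{l-1}}{l!}\Big|\sum_ip_i\,\partial_{\xi(x_i)}\big(x^{\otimes l}\big)(x_i)\Big|^2 .
\]
If this vanishes, then $\sum_ip_i\,\xi(x_i)\cdot\nabla P(x_i)=0$ for every polynomial $P$. The gradients $\nabla P(x_i)$ can be prescribed freely, so all $\xi(x_i)$ vanish. The form is thus positive definite on a finite-dimensional space.

(iii) We use the spectral identity that also drives the entropy argument of \cite{LR}. On spherical harmonics of degree $\ell$, the kernel $e^{\beta x\cdot y}$ acts by the eigenvalue
\[
\lambda_\ell=\Gamma(\tfrac d2)\big(\tfrac2\beta\big)^{\frac d2-1}I_{\ell+\frac d2-1}(\beta)
=\sum_{k\ge0}\frac{(\beta/2)^{\ell+2k}}{k!\,(d/2)_{\ell+k}},
\]
where $(\cdot)_l$ is the rising factorial. Let $\beta\ge\max(4d,32)$ and $L=\lfloor\beta/16\rfloor$. For $\ell\le L$ and $k=L$, each of the $\ell+2k$ factors in the denominator is at most $\beta/4$. Hence $\lambda_\ell\ge4^L$ for $\ell\le L$.

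Let $M_\ell=\sum_Y(\int Y\dd\mu)^2$, where $Y$ runs over a real orthonormal basis of the harmonics of degree $\ell$. By (i),
\[
0\le\int\Delta H_\mu\,\dd\mu=-\frac1\beta\sum_{\ell\ge1}\ell(\ell+d-2)\lambda_\ell M_\ell+\int\Delta v\,\dd\mu .
\]
Thus $\sum_{1\le\ell\le L}M_\ell\le\varepsilon^2:=\beta\,4^{-L}\|\Delta v\|_\infty$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cubature}
\Big|\int P\,\dd(\mu-\sigma_d)\Big|\le\varepsilon\|P\|_\infty\qquad\text{for polynomials $P$ of degree at most }L .
\end{equation}
The spherical polynomials of degree at most $L/2$ form a space of dimension $Q\ge c_d\beta^{d-1}$. Its reproducing kernel $\Pi_x$ satisfies
\[
\Pi_x(x)=\|\Pi_x\|_\infty=\int\Pi_x^2\,\dd\sigma_d=Q .
\]
Bernstein's inequality on great circles gives $\Pi_x\ge Q/2$ on $B(x,1/\beta)$. Taking $P=\Pi_x^2$ in \eqref{eq:cubature}, we get
\[
\mu(B(x,1/\beta))\le\frac4Q+4\varepsilon\le C_d'\,\beta^{-(d-1)}
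\]
for $\beta\ge\beta_0(d,v)$. A ball of radius $r\ge1/\beta$ is covered by $C_d''(\beta r)^{d-1}$ balls of radius $1/\beta$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
For integers $T,k\ge1$, let $\mathcal C_{T,k}$ be the closed set of initial measures such that $W_2(\mu(s),\mu(t))\le1/k$ for all $s,t\ge T$. For each $k$, these sets cover $\PP$ by Theorem \ref{thm:main}. By Baire's theorem, $\bigcap_k\bigcup_T\operatorname{int}\mathcal C_{T,k}$ is residual. Let $\mu(0)$ belong to it.

Given $k$, some $\mathcal C_{T,k}$ contains $\mu(0)$ and all $\mu^n(0)$ with $n$ large. Continuity of the flow on $[0,T]$ gives $\limsup_n\sup_tW_2(\mu^n(t),\mu(t))\le2/k$. This proves (i).

Empirical measures of $n$ tokens evolve by a gradient flow on $(\Sp)^n$, which has finitely many critical points by Theorem \ref{thm:rigid}. By Lemma \ref{lem:ode}, almost every configuration converges to a critical point with no unstable direction. So we can choose empirical measures $\mu^n(0)\to\mu(0)$ such that $\pm\Hess_{\mu^n_\infty}\E(\xi,\xi)\le0$ for every smooth field $\xi$. By (i), $\mu^n_\infty\to\mu_\infty$. Passing to the limit in \eqref{eq:hess} gives (ii).
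\end{proof}

\subsection{Proof of Theorem \ref{thm:relu}}

\begin{proof}
All the $\omega_j$ will be negative. Let $Z=\{x\in\Sp:a_j\cdot x\le0\text{ for all }j\}$ be the region where the perceptron is inactive. If $z\in Z$ and $y\cdot z>0$, then
\begin{equation}\label{eq:inward}
z\cdot\nabla v(y)=\sum_j|\omega_j|\,(a_j\cdot y)_+\big[(a_j\cdot y)(y\cdot z)-a_j\cdot z\big]\ge0,
\end{equation}
with equality only if $y\in Z$.

\smallskip\noindent\textbf{The weights.}
Fix $o\in\Sp$ and the cap $G=\overline B(o,\pi/6)$. Let $u_1,\dots,u_d$ be the unit vertices of a regular simplex centered at $0$ in $o^\perp$. For small $\epsilon>0$, put
\[
a_j=\cos\epsilon\;u_j-\sin\epsilon\;o,\qquad v_0(x)=-\frac12\sum_j(a_j\cdot x)_+^2 .
\]
The $a_j$ form a basis, $a_j\cdot o<0$, $a_i\cdot a_j<0$ for $i\ne j$, and $Z\subset\operatorname{int}G$.

A unit vector $\xi$ tangent to the sphere at a point of $G$ has $|\xi\cdot o|\le1/2$. Hence $\max_j\xi\cdot u_j\ge\frac{\sqrt3}{2(d-1)}$. For $\epsilon$ small and small closed balls $O_j$ about the $a_j$, there is therefore $c>0$ such that
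\begin{equation}\label{eq:span}
\text{for each such $\xi$ there is $j$ with }\ \xi\cdot z\ge c\ \text{ for all }z\in O_j .
\end{equation}

Consider the flow of $\nabla v_0$. The field points strictly into $G$ along $\partial G$, by \eqref{eq:inward} with $z=o$. Near $a_j$ only neuron $j$ is active, so the field points strictly out of $O_j$. The other neurons are inactive along the whole geodesic from $a_j$ to $o$. Hence the point of this geodesic at distance $2\epsilon$ from $o$ converges to $a_j$ in backward time. A small closed ball $Y_j\subset G$ about that point is thus carried into the interior of $O_j$ in finite backward time.

These properties survive uniformly small time-dependent perturbations of the field. Take $\omega_j=-\Lambda$ with $\Lambda$ large. The attention field is bounded by $e^\beta$, so $V_\mu/\Lambda$ is such a perturbation. Consequently, for all weights in a neighborhood of $(a_j,-\Lambda)_j$, there is $L>0$ such that the flow $X_{s\to t}$ of $V_{\mu(t)}$ satisfies the following for \emph{every} continuous curve $\mu(\cdot)$:
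\begin{equation}\label{eq:routes}
X_{s\to t}(G)\subset G\quad(t\ge s),\qquad X_{s\to t}(Y_j)\subset O_j\quad(t\le s-L).
\end{equation}
Shrink the neighborhood so that general position, $\omega_j<0$, $a_j\cdot o<0$ and $Z\subset\operatorname{int}G$ persist. Fix weights in it.

\smallskip\noindent\textbf{The solution.}
Let $p_k$, $k\ge1$, be proportional to $1/k!$ with sum one. Then $\sum_{l>k}p_l=o(p_k)$. Put $T_0=0$ and $T_k=T_{k-1}+p_k^{-2}+L$. Let $j(k)\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$, and let $\nu_j$ be the normalized volume on $Y_j$. To a curve $\mu(\cdot)$ with flow $X$, associate the curve
\[
t\longmapsto\sum_{k\ge1}p_k\,(X_{T_k\to t})_\#\nu_{j(k)} .
\]
Let $M=\sup_{\mu}\|V_\mu\|_\infty$. The $M$-Lipschitz curves $[0,\infty)\to(\PP,W_1)$ form a convex set that is compact for locally uniform convergence. Our map sends this set into itself. It is continuous, because each summand depends continuously on the curve and the series converges uniformly. By the Schauder--Tychonoff theorem it has a fixed point $\mu(\cdot)$. This curve solves \eqref{eq:flow}. Each $\mu(t)$ is absolutely continuous, since the flow maps are bi-Lipschitz.

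Call the $k$th summand the $k$th \emph{packet}. By \eqref{eq:routes}, during $[T_{k-1},T_k-L]$ the first $k-1$ packets lie in $G$ and the $k$th lies in $O_{j(k)}$. This interval has length $p_k^{-2}$. By \eqref{eq:diss}, it contains a time $t_k$ with
\begin{equation}\label{eq:slow}
\D[\mu(t_k)]=o(p_k^2).
\end{equation}

\smallskip\noindent\textbf{A limit would be a point mass.}
Suppose that $\mu(t)\to\mu_\infty$. Then $\mu_\infty$ is critical and supported in $G$. Let $x\in\supp\mu_\infty$ minimize $o\cdot x$. Then
\[
0=o\cdot V_{\mu_\infty}(x)\ge(o\cdot x)\int e^{\beta x\cdot z}(1-x\cdot z)\,\dd\mu_\infty(z)+o\cdot\nabla v(x).
\]
With \eqref{eq:inward}, this gives $\mu_\infty=\delta_x$ and $x\in Z$. For $y\in G\setminus\{x\}$ we have $x\cdot y\ge1/2$, so \eqref{eq:inward} also gives
\[
x\cdot V_{\delta_x}(y)\ge e^{\beta x\cdot y}\big(1-(x\cdot y)^2\big)>0 .
\]
Hence, for every open neighborhood $U$ of $x$, the speed $|V_{\mu(t_k)}|$ is bounded below on $G\setminus U$ for large $k$. By \eqref{eq:slow},
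\begin{equation}\label{eq:tail}
\mu(t_k)(G\setminus U)=o(p_k^2).
\end{equation}

\smallskip\noindent\textbf{The forces cannot balance.}
Let $\xi$ be the unit tangent vector at $x$ in the direction of $\proj_xo$, or any unit tangent vector if $x=o$. Then $a_j\cdot\xi<0$ whenever $a_j\cdot x=0$. The rotation field $R(y)=(x\cdot y)\xi-(\xi\cdot y)x$ has $R(x)=\xi$. Therefore, for $y$ near $x$,
\[
R(y)\cdot\nabla v(y)=\sum_j\omega_j(a_j\cdot y)_+\,a_j\cdot R(y)\ge0 .
\]
Let $\rho_k$ be the sum of the first $k-1$ packets at time $t_k$, so that $\rho_k\to\delta_x$. By \eqref{eq:slow} and Cauchy--Schwarz,
\[
\int R\cdot V_{\mu(t_k)}\,\dd\rho_k=o(p_k).
\]
We now split this integral according to the source of the force. The attention of $\rho_k$ on itself contributes zero, because $R(y)\cdot z$ is antisymmetric in $(y,z)$. The perceptron contributes at least $-o(p_k^2)$, by \eqref{eq:tail}. The packets after the $k$th contribute $o(p_k)$. Finally, take $j$ from \eqref{eq:span}. For the infinitely many $k$ with $j(k)=j$, the $k$th packet contributes at least $p_k(ce^{-\beta}-o(1))$. This is a contradiction.
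\end{proof}

\section{Normalized self-attention}\label{sec:softmax}

With softmax normalization, the velocity considered in \cite{AGR} is
\begin{equation}\label{eq:softmax}
V_\mu=\nabla\log\mathsf Z_\mu+\nabla v,\qquad \mathsf Z_\mu(x)=\int e^{\beta x\cdot y}\,\dd\mu(y).
\end{equation}
For $v=0$ this is a gradient flow for a weighted metric \cite{GLPR}. In \cite[Section 2.4]{AGR} the gradient structure is said to persist when the perceptron is added. The next result shows that in general it does not, and that Theorem \ref{thm:main} cannot be extended to \eqref{eq:softmax}.

\begin{proposition}\label{prop:softmax}
Let $d=2$, $\beta>0$, and let $\sigma$ be GeLU. For some width $m$ and a nonempty open set of weights and biases, the dynamics with velocity \eqref{eq:softmax} have a nonconstant periodic solution.
\end{proposition}

\begin{proof}
First let $v$ be any smooth function of the angle. Take $\mu=\frac23\delta_{\theta_1}+\frac13\delta_{\theta_2}$ and put $\phi=\theta_2-\theta_1$. The equations are
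\[
\dot\theta_1=f_2(\phi)+v'(\theta_1),\qquad
\dot\theta_2=-f_{1/2}(\phi)+v'(\theta_2),\qquad
f_\rho(\phi)=\frac{\beta\sin\phi}{1+\rho\,e^{\beta(1-\cos\phi)}} .
\]
For $\phi\in(0,\pi/2]$, the quantity
\[
(\log f_\rho)'(\phi)=\cot\phi-\beta\sin\phi\,\frac{\rho\,e^{\beta(1-\cos\phi)}}{1+\rho\,e^{\beta(1-\cos\phi)}}
\]
is strictly decreasing in $\rho$. It is positive for small $\phi$ and negative at $\pi/2$. So $(\log f_2)'+(\log f_{1/2})'$ vanishes at some $\phi_*\in(0,\pi/2)$, and there $f_2'(\phi_*)<0<f_{1/2}'(\phi_*)$.

Choose $v'(0)$ and $v'(\phi_*)$ so that $(0,\phi_*)$ is an equilibrium. Choose $v''(0)$ and $v''(\phi_*)$, depending affinely on a parameter $\epsilon$, so that the Jacobian there is
\[
\begin{pmatrix}\epsilon&f_2'(\phi_*)\\ f_{1/2}'(\phi_*)&\epsilon\end{pmatrix}.
\]
Its eigenvalues are nonreal and cross the imaginary axis transversally at $\epsilon=0$. A diagonal rescaling makes the matrix at $\epsilon=0$ antisymmetric. In the formula for the first Lyapunov coefficient \cite[Section 3.4]{GH}, $v''''(0)$ enters only through $\partial_{\theta_1}^3\dot\theta_1$, with a positive factor. We can therefore make this coefficient negative. By Hopf's theorem, for small $\epsilon>0$ there is a hyperbolic attracting periodic orbit near $(0,\phi_*)$.

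This orbit persists under $C^2$-small changes of $v$. Since $\varphi$ is smooth and not a polynomial, the functions $\varphi(a\cdot x+b)$ span a dense subspace of $C^2$ on compact sets \cite[Theorem 4.1]{Pinkus}. Hence some GeLU perceptron has such an orbit, and so do all perceptrons with nearby parameters.
\end{proof}

\begin{remark}
Two other normalized models do converge, for GeLU neurons in general position.

\emph{(i)} Suppose that the whole velocity is normalized, so that $V_\mu=\pm\nabla H_\mu/\mathsf Z_\mu$. Then the zeros of $V_\mu$ are unchanged and \eqref{eq:diss} still holds. The proof of Theorem \ref{thm:main} applies, with Lemma \ref{lem:ode} used for a conformal metric.

\emph{(ii)} Suppose that a causal mask is added to \eqref{eq:softmax}, as in \cite{KPR}. Token $i$ then follows the gradient of
\[
x\mapsto\log\Big(e^\beta+\sum_{l<i}e^{\beta x\cdot x_l(t)}\Big)+v(x).
\]
If the earlier tokens converge, so does this function, and its limit has finitely many critical points by Theorem \ref{thm:rigid} with $n=1$. By Lemma \ref{lem:ode}(i) and induction, every token converges from every initial configuration.
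\end{remark}

\end{document}
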